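\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\F}{\mathbb F}
\newcommand{\Hm}[1]{H_{#1}^{\min}}
\newcommand{\nn}[1]{[\![#1]\!]}

\title{Permutations are universal for classical communication\\
over real quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lovitz and Wu showed that permutations can replace Haar unitaries inside a
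counterexample to additivity. Their channel also uses complex phases and a
restriction to a subspace. We show that permutations alone suffice, and that they
can stand in for every finite-dimensional channel with real Kraus operators.

A \emph{shuffle} is a channel that applies a randomly chosen permutation matrix.
For every real channel $\Phi$ and every $\varepsilon>0$ we construct a shuffle
$\cS$ and a constant $c$ such that the Holevo information satisfies
$|\chi(\cS\otimes\Psi)-\chi(\Phi\otimes\Psi)-c|\le\varepsilon$ for all channels
$\Psi$. The classical capacity of $\Phi$ is therefore, within $\varepsilon$, that
of a shuffle minus a known offset, which is in general large. If $\Phi$ is given by
a real quantum circuit, then $\cS$ is a faulty reversible classical circuit of size
polynomial in the circuit size and $1/\varepsilon$. In particular, shuffles have
unbounded Holevo additivity gaps.

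For the minimum output $p$-R\'enyi entropy, $0<p\le\infty$, we consider channels
whose Stinespring isometry is a multiple of a zero--one matrix. They have the same
universality for real channels, and they violate additivity, exactly when
$p\notin\{2,3,\dots,\infty\}$. This includes the von Neumann entropy. The
multiplicativity theorem of King, Nathanson and Ruskai for entrywise positive maps
thus extends to no further order $p>0$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The rate at which a quantum channel $\Phi$ can carry classical messages is
determined by its Holevo information
\[
 \chi(\Phi):=\max I(X:B),
\]
where a classical variable $X$ selects the input state and $B$ is the output. The
classical capacity is $C(\Phi)=\lim_r\frac1r\chi(\Phi^{\otimes r})$
\cite{Holevo,SW}. A companion quantity is the minimum output R\'enyi entropy
\[
 \Hm p(\Phi):=\min_\rho H_p(\Phi(\rho)),\qquad
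 H_p(\sigma):=\frac{\log\Tr\sigma^p}{1-p},
\]
with $H_1=H$ the von Neumann entropy and $H_\infty(\sigma)=-\log\|\sigma\|$. All
spaces in this paper are finite-dimensional, and logarithms have base two.

For classical channels these quantities are additive under tensor products. For
quantum channels they are not. Additivity of $\Hm p$ was disproved by Hayden and
Winter for $p>1$ \cite{HW}, by Hastings for $p=1$ \cite{Hastings}, and by Leung,
Lovitz, Nechita and Wu for all $p\ge0$ \cite{LLNW}. By Shor's equivalences
\cite{Shor}, the case $p=1$ also disproves additivity of $\chi$. There are now
closed-form counterexamples \cite{SG} and counterexamples on five qubits
\cite{five}. Wang proved that $\chi(\Phi\otimes\Phi)-2\chi(\Phi)$ is unbounded
\cite{Wang}.

Lovitz and Wu \cite{LW} observed that the Haar unitaries in the random construction
can be replaced by permutations; see also \cite{ZZCW}. In their work the
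permutations are one ingredient among several. They are restricted to the zero-sum
subspace, multiplied by roots of unity, and controlled in a Weyl--Bell basis. The
closed-form example \cite{SG} combines permutations with a dense damping matrix.

There is a reason to expect such extra ingredients to matter. King, Nathanson and
Ruskai \cite{KNR} proved that a channel with an entrywise nonnegative Choi matrix
has additive $\Hm p$, against every partner, for each integer $p\ge2$. To our
knowledge no counterexample in this class was known at any order. We therefore ask:
\begin{center}
\emph{How much of classical communication over quantum channels survives\\
when the noise consists of permutations and nothing else?}
\end{center}

We call a channel \emph{real} if it has Kraus operators with real entries. A
\emph{shuffle} is a channel
\[
 \cS(\rho)=\sum_\pi\mu(\pi)P_\pi\rho P_\pi^*,
\]
where $\mu$ is a probability distribution and the $P_\pi$ are permutation matrices.
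It is a doubly stochastic classical channel whose input is allowed to be a
superposition. One example is a \emph{faulty reversible circuit}: a sequence of NOT
gates on a fixed set of bits, each with any number of controls, in which every gate
is applied either always or independently with probability $1/2$.

\begin{theorem}[Main result]\label{thm:main}
Let $\Phi$ be a real channel and $\varepsilon\in(0,1)$. There are a shuffle $\cS$
and a constant $c$ such that, for every channel $\Psi$ and every $r\ge1$,
\begin{equation}\label{eq:main}
 \bigl|\chi(\cS^{\otimes r}\otimes\Psi)-\chi(\Phi^{\otimes r}\otimes\Psi)-rc\bigr|
 \le r\varepsilon .
\end{equation}
In particular, $|C(\cS)-C(\Phi)-c|\le\varepsilon$.

The shuffle is a faulty reversible circuit. Suppose that $\Phi$ is given by a
circuit on at most $m$ qubits with ancillas in $\ket0$, at most $m$ real two-qubit
gates, and a final partial trace. Then the numbers of bits and gates of $\cS$ are
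polynomial in $m$ and $1/\varepsilon$.
\end{theorem}

Shuffles are real, so they cannot distinguish a channel from its complex conjugate.
Proposition~\ref{prop:complex} shows that this is the only obstruction to
Theorem~\ref{thm:main} for complex channels. It does not prevent the transfer of
additivity violations, because $\Phi\oplus\overline\Phi$ is real in suitable bases.

\begin{corollary}\label{cor:gap}
The gap $\chi(\cS\otimes\cS)-2\chi(\cS)$ is unbounded over shuffles. Moreover,
$C(\Lambda_1\otimes\Lambda_2)-C(\Lambda_1)-C(\Lambda_2)$ has the same supremum
over pairs of shuffles as over pairs of real channels.
\end{corollary}

A shuffle fixes the uniform superposition, so its minimum output entropy is zero.
For $\Hm p$ we use a \emph{permutation channel} instead. Such a channel adjoins
ancillas in a basis state or a uniform superposition, permutes the basis, and
discards a subsystem. Its Stinespring isometry is a multiple of a zero--one matrix,
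so its Choi matrix is entrywise nonnegative.

\begin{theorem}[R\'enyi orders]\label{thm:renyi}
Let $0<p\le\infty$.
\begin{enumerate}
\item Suppose $p\notin\{2,3,\dots,\infty\}$. For every real channel $\Phi$ and
every $\varepsilon>0$ there are a permutation channel $\cP$ and a constant $c$ with
\[
 \bigl|\Hm p(\cP\otimes\Psi)-\Hm p(\Phi\otimes\Psi)-c\bigr|\le\varepsilon
 \qquad\text{for every channel }\Psi .
\]
Consequently some pair of permutation channels violates additivity of $\Hm p$.
\item Suppose $p\in\{2,3,\dots,\infty\}$. Then
$\Hm p(\cP\otimes\Psi)=\Hm p(\cP)+\Hm p(\Psi)$ for every permutation channel $\cP$
and every channel $\Psi$, and the conclusion of the first part fails.
\end{enumerate}
\end{theorem}

The additivity statement in the second part is due to King, Nathanson and Ruskai.

\subsection{Construction of the channel}

Write $\Phi(\rho)=\Tr_E V\rho V^*$ with a real isometry $V$. Permutations cannot
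implement $V$ in general, and we do not try to implement it. The sender is given
the whole of $B\otimes E$, and the channel pays a reward, in noiseless bits, for
staying inside the range of $V$. The same principle supplies the ancillas and the
minus signs. The sender provides them because doing so increases the rate.

Table~\ref{tab:stages} lists the four stages. Each one removes a resource and
changes $\chi(\,\cdot\otimes\Psi)$ by a constant, up to a small error that is
uniform in $\Psi$.

\begin{table}[ht]
\centering
\caption{From a real channel to a shuffle.}\label{tab:stages}
\begin{tabular}{@{}lll@{}}
\toprule
Resource removed & Replacement & Statement\\
\midrule
General real amplitudes & A rare test of the range of $V$ & Proposition~\ref{prop:test}\\
Minus signs & A reward for supplying $\ket-$ & Proposition~\ref{prop:signs}\\
Pure ancillas & Rewards for supplying $\ket0$ and $\ket+$ & Proposition~\ref{prop:ancillas}\\
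Dephasing and partial trace & A register of Fourier labels & Proposition~\ref{prop:dephasing}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overview of the methods}

The closest earlier reductions are those of Fukuda and Wolf \cite{FW}, using direct
sums, and of Rosgen \cite{Rosgen}, who reduced additivity questions to mixtures of
general unitaries by penalizing incorrect ancillas. Our rare test with a large
payload adapts Shor's channel extension \cite{Shor}. The polynomial size bound uses
Kitaev's history states \cite{KSV}.

It is also standard that a qubit in the state $\ket-$ turns bit flips into minus
signs; see \cite{JGL} for this device in Hamiltonian complexity. The difficulty is
that the sender may supply $\ket+$ instead, which erases every sign. At integer
orders $p\ge2$ this never increases the minimum output entropy. We need mechanisms,
built from permutations only, that make $\ket-$ strictly better.

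For the Holevo information the mechanism is modulation. With $\ket-$ the sender can
write a message into the phases of a uniform superposition, and with $\ket+$ the
sender cannot.

For entropies it is a cycle with one marked edge. The uniform superposition over
the edges of a hexagon, viewed as a bipartite graph, has reduced spectrum
$(\frac23,\frac16,\frac16)$. Changing the sign of one edge gives
$(\frac12,\frac12,0)$, which has \emph{smaller} von Neumann entropy. A cycle of
suitable length does the same for every noninteger $p$. This is an instance of the
known failure of the Hardy--Littlewood majorant property in Schatten classes of
non-even order \cite{Peller,Simon}. Many copies of the cycle force the sender to
choose $\ket-$.

\subsection{Discussions and organization}

We note some limits of the results and some open directions.
\begin{itemize}
\item \textbf{The offset.} The constant $c$ is large, so we transfer additive gaps
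and not ratios. We do not know whether a shuffle can have small Holevo information
and large capacity.
\item \textbf{Explicitness.} Our constructions involve no search. Applied to the
real closed-form channel of \cite{SG}, they give an explicit nonadditive
permutation channel. They do not produce the closed-form strongly convergent
permutations asked for in \cite{LW}.
\item \textbf{Other tasks.} We do not treat the quantum or private capacities, or
the order $p=0$.
\end{itemize}
Section~\ref{sec:prelim} collects definitions and entropy estimates.
Section~\ref{sec:signed} reduces real channels to signed permutations.
Section~\ref{sec:unsigned} removes the signs and proves the stated results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Permutation channels and circuits}

\begin{definition}\label{def:perm}
Let $x$ and $u$ range over finite sets, the second of size $L$. Let
$(x,u)\mapsto(\beta(x,u),\gamma(x,u))$ be injective, and let $s(x,u)\in\F_2$. The
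isometry
\begin{equation}\label{eq:perm}
 V\ket x=\frac1{\sqrt L}\sum_u(-1)^{s(x,u)}\ket{\beta(x,u)}_B\ket{\gamma(x,u)}_E
\end{equation}
defines a \emph{signed permutation channel} $\rho\mapsto\Tr_EV\rho V^*$. It is a
\emph{permutation channel} if $s=0$.
\end{definition}

A \emph{controlled NOT} flips one bit when certain other bits have prescribed
values. A \emph{controlled sign} multiplies by $-1$ under such a condition. The
condition may be empty. A \emph{signed circuit} adjoins ancilla qubits in $\ket0$
or $\ket+$, applies these gates, and discards some qubits. It defines a signed
permutation channel. An \emph{unsigned circuit} has no controlled signs. The
\emph{size} of a circuit is its number of qubits plus its number of gates.

For $z\in\F_2^n$ put $\ket{\hat z}=2^{-n/2}\sum_u(-1)^{z\cdot u}\ket u$. We call
$z$ the \emph{Fourier label}. Translation by $t$ multiplies $\ket{\hat z}$ by
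$(-1)^{z\cdot t}$. Hence flipping each bit with probability $1/2$ dephases a
register in the Fourier basis.

If $S$ is a self-adjoint unitary with spectral projections $\Pi_\pm$, then for
$y\in\F_2^n$ we have the phase kickback identity
\begin{equation}\label{eq:kick}
 2^{-n/2}\sum_u\ket u\otimes S^{\,y\cdot u}\psi
 =\ket{\hat0}\otimes\Pi_+\psi+\ket{\hat y}\otimes\Pi_-\psi .
\end{equation}

\subsection{Representation and sectors}

\begin{definition}
Let $f$ be $\chi$ or $\Hm p$. A channel $\Lambda$ \emph{represents $\Phi$ for $f$
within $\varepsilon$} if there is a constant $c$, the \emph{offset}, such that
$|f(\Lambda\otimes\Psi)-f(\Phi\otimes\Psi)-c|\le\varepsilon$ for every channel
$\Psi$.
\end{definition}

Offsets and errors add when representations are composed. They also add under
tensor products, because factors can be replaced one at a time with the others
absorbed into $\Psi$. Thus it suffices to prove \eqref{eq:main} for $r=1$.

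We say that $\Lambda$ has \emph{sectors} $\Lambda_j$ if
$\Lambda(\rho)=\sum_j\Lambda_j(\iota_j^*\rho\iota_j)$, where the $\Lambda_j$ are
channels and the $\iota_j$ are isometries with $\sum_j\iota_j\iota_j^*=1$. The next
lemma is a form of the direct-sum formulas of \cite{FW}.

\begin{lemma}\label{lem:sectors}
If $\Lambda$ has sectors $\Lambda_j$, then
$\Hm p(\Lambda\otimes\Psi)=\min_j\Hm p(\Lambda_j\otimes\Psi)$ for $0<p<\infty$, and
\[
 \max_j\chi(\Lambda_j\otimes\Psi)\le\chi(\Lambda\otimes\Psi)
 \le\log\sum_j2^{\chi(\Lambda_j\otimes\Psi)} .
\]
The last inequality is an equality if the outputs of distinct sectors have
orthogonal supports.
\end{lemma}

\begin{proof}
Every output of $\Lambda\otimes\Psi$ is a mixture of outputs of the channels
$\Lambda_j\otimes\Psi$, and each of the latter outputs occurs. Since $H_p$ is
quasiconcave, this proves the first claim and the lower bound on $\chi$.

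Let $J$ be the measured sector, with distribution $(q_j)$, and let $B'$ be the
output of $\Psi$. Then
\[
 I(X:BB')\le H(J)+I(X:BB'|J)
 \le\sum_jq_j\bigl(\chi(\Lambda_j\otimes\Psi)-\log q_j\bigr)
 \le\log\sum_j2^{\chi(\Lambda_j\otimes\Psi)} .
\]
For orthogonal outputs, mixing optimal ensembles with weights proportional to
$2^{\chi(\Lambda_j\otimes\Psi)}$ attains the bound.
\end{proof}

In particular, tensoring with a noiseless classical $n$-bit channel adds exactly
$n$ to $\chi$.

\subsection{Estimates that are uniform in the partner}

Let $B$ have dimension $b$, and put $\lambda=1+\log b$. We have
$|H(B|B')|\le\log b$ and $I(X:B|B')\le2\log b$. So any channel $\Lambda$ with
output $B$ and any channel $\Phi$ satisfy
\begin{equation}\label{eq:crude}
 \chi(\Lambda\otimes\Psi)\le\chi(\Psi)+2\log b\le\chi(\Phi\otimes\Psi)+2\log b .
\end{equation}

Let $h$ be the binary entropy. The Alicki--Fannes--Winter inequality \cite{Winter}
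says that a conditional entropy of $B$ changes by at most
$2\tau\log b+(1+\tau)h(\frac\tau{1+\tau})$ between states at trace distance at most
$\tau\le1$. Since $h(x)\le2\sqrt{x(1-x)}$, this is at most $2\lambda\sqrt\tau$. If
two such states on $XBB'$ have the same marginal on $XB'$, it follows that
\begin{equation}\label{eq:afw}
 H(BB')\text{ and }I(X:BB')\text{ each change by at most }4\lambda\sqrt\tau .
\end{equation}

For $p\in(0,\infty)\setminus\{1\}$ put $q=\min(p,1)$ and
$\nn Y=(\Tr Y^p)^{q/p}$ for $Y\ge0$. This functional is monotone, unitarily
invariant, homogeneous of degree $q$, and multiplicative under tensor products. It
is also subadditive, by the triangle inequality for $p>1$ and by McCarthy's
inequality \cite{McCarthy} for $p<1$. For a state,
$H_p(\sigma)=\frac p{q(1-p)}\log\nn\sigma$.

\begin{lemma}\label{lem:compare}
Let $\Phi$ be a channel from $A$ to $B$, and let $R:A\to B\otimes E$ be linear. Put
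$\Phi_R(\rho)=\Tr_ER\rho R^*$. For every channel $\Psi$ and every joint input
$\rho$,
\[
 \nn{(\Phi_R\otimes\Psi)(\rho)}\le b^2\|R\|^{2q}\,\nn{(\Phi\otimes\Psi)(\rho)} .
\]
Consequently, for $0<p<\infty$ and any two channels $\Phi_\pm$ from $A$ to $B$, the
difference $|\Hm p(\Phi_+\otimes\Psi)-\Hm p(\Phi_-\otimes\Psi)|$ is bounded by a
constant depending only on $p$ and $b$.
\end{lemma}

\begin{proof}
Put $Y=(\Phi_R\otimes\Psi)(\rho)$ and $\sigma=(\Phi\otimes\Psi)(\rho)$. Then
$\Tr_BY\le\|R\|^2\Tr_B\sigma$. Summing over the $b^2$ Weyl unitaries $W$ on $B$
gives
\[
 Y\le\sum_WWYW^*=b\,1_B\otimes\Tr_BY\le\|R\|^2\sum_WW\sigma W^* .
\]
Monotonicity and subadditivity prove the inequality. Applying it in both directions
with isometric $R$ gives the last claim for $p\ne1$. For $p=1$ use
$|H(B|B')|\le\log b$.
\end{proof}

\subsection{Complex channels}

Let $\Phi$ have Kraus operators $K_j$, and let $\overline\Phi$ have Kraus operators
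$\overline{K_j}$. Let $\Phi\oplus\overline\Phi$ be the channel with these two
sectors and orthogonal outputs. It has Kraus operators
\[
 2^{-1/2}\,(K_j\oplus\overline{K_j}),\qquad
 2^{-1/2}\,(\mathrm iK_j\oplus\overline{\mathrm iK_j}).
\]
A fixed unitary change of the input and output bases turns every
$K\oplus\overline K$ into
$\bigl(\begin{smallmatrix}\operatorname{Re}K&-\operatorname{Im}K\\
\operatorname{Im}K&\operatorname{Re}K\end{smallmatrix}\bigr)$.
We may therefore regard $\Phi\oplus\overline\Phi$ as a real channel.

\section{Real channels and their signed models}\label{sec:signed}

Throughout this section $\Phi(\rho)=\Tr_EV\rho V^*$ with $V$ a real isometry. By
padding with zeros we assume that $B$ and $E$ consist of qubits.

\subsection{Parent Hamiltonians}

A \emph{parent Hamiltonian of complexity $K\ge1$} for $V$ is a real symmetric
matrix $G$ on $B\otimes E$ such that
\[
 GV=0,\qquad G\ge K^{-1}(1-VV^*),
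\]
and whose Pauli expansion $G=\sum_Sg_SS$ has at most $K$ terms, with
$\sum_S|g_S|\le K$. Since $G$ is real symmetric, only real Pauli operators occur.
These are self-adjoint signed permutation matrices.

Every $V$ has a parent Hamiltonian: take $G=1-VV^*$ and $K=(\dim B\otimes E)^2$.
For circuits, the history-state construction \cite{KSV} does better.

\begin{lemma}\label{lem:history}
Let $\Phi$ be given by a circuit as in Theorem~\ref{thm:main}, and let
$\varepsilon\in(0,1)$. There is a real channel that represents $\Phi$ for $\chi$
within $\varepsilon$, with offset zero, and whose isometry has a parent Hamiltonian.
The complexity and the number of qubits are polynomial in $m$ and $1/\varepsilon$.
\end{lemma}

\begin{proof}
Pad the gates with identities to obtain $U_1,\dots,U_T$, where $T+1$ is a power of
two and $U_t=1$ for $t>m$. Adjoin a clock register to the environment, and set
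\[
 \widetilde V\psi=\frac1{\sqrt{T+1}}\sum_{t=0}^T
 \ket t\otimes U_t\cdots U_1(\psi\otimes\ket{0\cdots0}).
\]
The resulting channel is a mixture in which $\Phi$ has weight at least $1-m/(T+1)$.
By \eqref{eq:afw} it represents $\Phi$ within $\varepsilon$ once
$T+1\ge16\lambda^2m/\varepsilon^2$.

Let $N$ count the ancilla qubits equal to $1$, and let $\Pi$ project onto $\ker N$.
Put
\[
 G=\sum_{t=1}^TD_t^*D_t+\ket0\bra0\otimes N,\qquad
 D_t=\bra t\otimes1-\bra{t-1}\otimes U_t .
\]
For $\xi=\sum_t\ket t\otimes U_t\cdots U_1f(t)$ we have
\[
 \langle\xi,G\xi\rangle=\sum_{t=1}^T\|f(t)-f(t-1)\|^2+\langle f(0),Nf(0)\rangle .
\]
So $G\widetilde V=0$. By Cauchy--Schwarz,
$\|f(t)-\Pi f(0)\|^2\le(T+1)\langle\xi,G\xi\rangle$ for every $t$. The constant
function $\Pi f(0)$ corresponds to a vector in the range of $\widetilde V$. Hence
$G\ge(T+1)^{-2}(1-\widetilde V\widetilde V^*)$.

Finally, $G$ is a sum of at most $T+m$ terms of norm at most $2$, each acting on
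the clock and at most two further qubits. Each term has at most $16(T+1)^2$ Pauli
coefficients, all of modulus at most $2$.
\end{proof}

\subsection{The rare test}

\begin{proposition}\label{prop:test}
Suppose that $V$ has a parent Hamiltonian of complexity $K$ on $m$ qubits. Let
$f\in\{\chi,\Hm1\}$ and $\varepsilon\in(0,1)$. There is a signed circuit, of size
polynomial in $K$, $m$ and $1/\varepsilon$, that represents $\Phi$ for $f$ within
$3\varepsilon$.
\end{proposition}

\begin{proof}
\emph{Parameters.} Put $v_0=(\varepsilon/6\lambda)^4$ and
$\kappa=\lceil2K^2\varepsilon/v_0\rceil$. Treating $v\le v_0$ and $v>v_0$
separately gives
\begin{equation}\label{eq:absorb}
 6\lambda v^{1/4}\le\varepsilon+\frac{\kappa v}{2K^2}\qquad(v\ge0).
\end{equation}
Let $J$ be the least power of two with $J\ge\kappa K/\varepsilon$. Let $\eta\le1/2$
be the largest power of $1/2$ with $h(\eta)+2\lambda\eta\le\varepsilon$, and put
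$n=\kappa/\eta$. The numbers $\kappa,J,1/\eta,n$ are polynomially bounded.

Form a list $S_1,\dots,S_J$ containing $\lfloor J|g_S|/K\rfloor$ copies of
$-\operatorname{sgn}(g_S)S$ for each $S$. Fill the remaining places with $+1$ and
$-1$, in numbers differing by at most one. Then
\[
 \Bigl\|\frac1J\sum_jS_j+\frac GK\Bigr\|\le\frac{K+1}J .
\]
The \emph{test} measures a uniformly random $S_j$ and passes on the outcome $+1$.
For a state $\rho$ on $A:=B\otimes E$, let $\mu$ be the probability of passing and
put $v=\Tr\rho(1-VV^*)$. Then
\begin{equation}\label{eq:pass}
 \kappa\mu\le\frac\kappa2-\frac{\kappa v}{2K^2}+\varepsilon,
 \qquad\text{and}\qquad
 \kappa\mu\ge\frac\kappa2-\varepsilon\quad\text{if }v=0 .
\end{equation}

\emph{Inputs outside the range of $V$.} Consider a joint input on $XAA'$ whose
marginal on $A$ is $\rho$. Here $X$ is classical and $A'$ is the input of $\Psi$.
Measure $VV^*$ on $A$, and on failure replace $A$ by a fixed state in the range of
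$V$. This preserves the marginal on $XA'$. By the gentle measurement lemma it moves
the state by at most $\sqrt v+v/2\le2\sqrt v$ in trace distance. The new state
comes from an input to $\Phi\otimes\Psi$. Hence \eqref{eq:afw} and
\eqref{eq:absorb} show that the original state satisfies
\begin{align}
 I(X:BB')&\le\chi(\Phi\otimes\Psi)+\varepsilon+\kappa v/2K^2,\label{eq:leakI}\\
 H(BB')&\ge\Hm1(\Phi\otimes\Psi)-\varepsilon-\kappa v/2K^2.\label{eq:leakH}
\end{align}

\emph{The circuit $\cT$.} It acts on $A$ and an $n$-bit register $Y$. For $f=\chi$,
the register $Y$ is an input and we put $\zeta=-1$. For $f=\Hm1$, it is an ancilla
in $\ket{\hat0}$ and we put $\zeta=1$. The other ancillas are as follows.
\begin{itemize}
\item In uniform superposition: a branch register of $\log(1/\eta)$ bits, an index
register $j$ of $\log J$ bits, and an $n$-bit register $U$.
\item In the zero state: a flag bit and a register $B_0$ of the same size as $B$.
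\end{itemize}
If the branch register is zero, flip the flag and apply $(\zeta S_j)^{y\cdot u}$ to
$A$, where $y,u$ are the values of $Y,U$. Then swap $B$ with $B_0$ if the flag is
zero. Output the flag, $B_0$ and $U$, and discard the rest. Since
$(\zeta S_j)^{y\cdot u}=\prod_i(\zeta S_j)^{y_iu_i}$, this is a signed circuit of
polynomial size.

The branch register, $j$ and $Y$ are used only as controls and are then discarded,
so they act as classical variables. With probability $1-\eta$ the receiver obtains
$B$. With probability $\eta$ the receiver obtains a classical Fourier label $Z$ in
$U$. By \eqref{eq:kick}, $Z=y$ when $\zeta S_j$ has outcome $-1$, and $Z=0$
otherwise. The flag tells the receiver which branch occurred.

\emph{The case $f=\chi$.} Here $Z=y$ if the test passes and $Z=0$ if it fails. The
mutual information of any ensemble is
\[
 (1-\eta)I(X:BB')+\eta I(X:ZB').
\]
Since $Z$ is classical,
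$I(X:ZB')\le I(X:B')+H(Z)\le I(X:BB')+1+n\mu$. So the mutual information is at most
$I(X:BB')+\eta+\kappa\mu$. By \eqref{eq:pass} and \eqref{eq:leakI},
\[
 \chi(\cT\otimes\Psi)\le\chi(\Phi\otimes\Psi)+\kappa/2+3\varepsilon .
\]

For the reverse bound, encode an optimal ensemble for $\Phi\otimes\Psi$ by $V$.
Choose $Y$ uniformly and independently, as a second part of the message. Revealing
the test outcome adds at most one bit, so $I(Y:Z)\ge n\mu-1$. Therefore
\[
 I(XY:ZB')\ge I(X:B')+I(Y:Z)\ge I(X:BB')-2\log b+n\mu-1 .
\]
By \eqref{eq:pass},
$\chi(\cT\otimes\Psi)\ge\chi(\Phi\otimes\Psi)+\kappa/2-2\varepsilon$.

\emph{The case $f=\Hm1$.} Now $Z=0$ if the test passes, and $Z$ is independent and
uniform if it fails. Conditioning on the outcome gives
$0\le H(Z|B')-n(1-\mu)\le1$. The output entropy is
\[
 h(\eta)+(1-\eta)H(BB')+\eta H(B')+\eta H(Z|B').
\]
It differs from $H(BB')+\kappa(1-\mu)$ by at most
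$h(\eta)+\eta\lambda\le\varepsilon$. By \eqref{eq:pass} and \eqref{eq:leakH}, it is
at least $\Hm1(\Phi\otimes\Psi)+\kappa/2-3\varepsilon$ for every input. For an
optimal input of $\Phi\otimes\Psi$ encoded by $V$, it is at most
$\Hm1(\Phi\otimes\Psi)+\kappa/2+2\varepsilon$.
\end{proof}

\subsection{R\'enyi orders different from one}

For $p\ne1$ the output entropy is not an average over branches, and the preceding
argument does not apply. On the other hand, a single branch can be made to dominate
$\Tr\sigma^p$. This amounts to postselection, which allows us to implement $V$
directly.

\begin{proposition}\label{prop:post}
Let $p\in(0,\infty)\setminus\{1\}$ and $\varepsilon>0$. Every real channel $\Phi$
is represented for $\Hm p$ within $\varepsilon$ by a signed permutation channel.
\end{proposition}

\begin{proof}
Label the input basis by distinct strings $x\in\F_2^m$, and put $e=\dim E$. For
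$a\ge1$ choose signs $(-1)^{s(x,\beta,\gamma,w)}$, $w\in\F_2^a$, such that
\[
 V'_{\beta\gamma,x}:=2^{-a}\sum_w(-1)^{s(x,\beta,\gamma,w)}
\]
is within $2^{-a}$ of $V_{\beta\gamma,x}$. Fix a small $\delta>0$, and take $a$ so
large that $\Delta=V'-V$ has norm at most $\delta$. Consider the isometry
\[
 \ket x\longmapsto(be2^a)^{-1/2}\sum_{\beta,\gamma,w}(-1)^{s(x,\beta,\gamma,w)}
 \ket\beta_B\ket\gamma_E\ket{x,w}_T ,
\]
where $T$ has $k=m+a$ bits. In the Fourier basis of $T$ it equals
$\sum_zV_z\otimes\ket{\hat z}$, where $\|V_z\|\le1$ and
\[
 V_0=\theta V',\qquad\theta=(be2^m)^{-1/2}.
\]

Put $\zeta=1$ if $p>1$ and $\zeta=-1$ if $p<1$. For each bit $i$ of $T$, adjoin two
$n$-bit registers $u_i,u_i'$ in uniform superposition. Apply
$(\zeta X_i)^{u_i\cdot u_i'}$, where $X_i$ flips bit $i$ of $T$. Output $B$ and the
registers $u_i$, and discard the rest. The resulting channel $\Lambda$ has the form
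\eqref{eq:perm}.

The pair $(u_i,u_i')$ stays in a product state if $\zeta X_i$ has eigenvalue $1$,
and becomes maximally entangled otherwise. Hence
\[
 \Lambda(\rho)=\sum_z\Phi_{V_z}(\rho)\otimes\omega_z .
\]
Here $\omega_z$ is maximally mixed on its support. With $|z|$ the Hamming weight,
its rank is $2^{n|z|}$ for $p>1$ and $2^{n(k-|z|)}$ for $p<1$. In both cases
\[
 \nn{\omega_z}\le2^{-n\alpha}\nn{\omega_0}\quad(z\ne0),\qquad\alpha=q|1-p|/p>0 .
\]

Fix $\Psi$ and a joint input $\rho$. Write $Y_R=(\Phi_R\otimes\Psi)(\rho)$ and
$\sigma=Y_V$. Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:post}
 0\le\frac{\nn{(\Lambda\otimes\Psi)(\rho)}}{\nn{\omega_0}}-\theta^{2q}\nn{Y_{V'}}
 \le2^kb^22^{-n\alpha}\nn\sigma .
\end{equation}
Cauchy--Schwarz gives the operator inequality
$Y_{V'}\le(1+\delta)\sigma+(1+\delta^{-1})Y_\Delta$, and the same inequality with
$Y_{V'}$ and $\sigma$ exchanged. Put $\delta'=b^2(\delta+\delta^2)^q$. A second use
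of Lemma~\ref{lem:compare} yields
\[
 \frac{1-\delta'}{(1+\delta)^q}\le\frac{\nn{Y_{V'}}}{\nn\sigma}
 \le(1+\delta)^q+\delta' .
\]
Choose $\delta$ small and then $n$ large. By \eqref{eq:post}, the ratio of
$\nn{(\Lambda\otimes\Psi)(\rho)}$ to $\theta^{2q}\nn{\omega_0}\nn\sigma$ is then as
close to $1$ as we wish, uniformly in $\Psi$ and $\rho$. Take logarithms and
minimize over $\rho$.
\end{proof}

\section{Removing the signs, and universality}\label{sec:unsigned}

\subsection{From signed circuits to shuffles}

In the next three propositions $\varepsilon\in(0,1)$. The size of each new circuit
is polynomial in the size of the old one and in $\log(1/\varepsilon)$.

\begin{proposition}\label{prop:signs}
Every signed circuit is represented for $\chi$ within $\varepsilon$ by an unsigned
circuit.
\end{proposition}

\begin{proof}
Let $\Phi_-$ be the given channel, with output dimension $b$. Let $\Phi_+$ be the
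channel obtained by deleting its controlled signs.

Add an input qubit $Q$, and replace each controlled sign by a NOT on $Q$ with the
same controls. Add also an $n$-bit input $Y$ and an $n$-bit ancilla $U$ in
$\ket{\hat0}$. For each $i$, flip $Q$ when $y_i=u_i=1$. Add $U$ to the output, and
discard $Q$ and $Y$. Call the resulting unsigned circuit $\Lambda$.

The qubit $Q$ is only ever flipped and is then discarded. So $\Lambda$ has two
sectors, corresponding to its states $\ket\pm$. In the sector $\ket-$, the channel
applies $\Phi_-$ and, by \eqref{eq:kick}, transmits $y$ as $\ket{\hat y}$. In the
sector $\ket+$, it applies $\Phi_+$ and leaves $U$ in a fixed state.
Lemma~\ref{lem:sectors} and \eqref{eq:crude} give
\[
 n\le\chi(\Lambda\otimes\Psi)-\chi(\Phi_-\otimes\Psi)\le n+\log(1+b^22^{-n}).
\]
Take $n=2\log b+\lceil\log(2/\varepsilon)\rceil$.
\end{proof}

A \emph{dephasing circuit} has no ancillas. It applies controlled NOTs, each with
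probability $1$ or $1/2$, interleaved with complete dephasings of single qubits in
the standard basis. At the end it may discard some qubits.

\begin{proposition}\label{prop:ancillas}
Every unsigned circuit is represented for $\chi$ within $\varepsilon$ by a
dephasing circuit.
\end{proposition}

\begin{proof}
Let $\Phi$ be the given channel, with output dimension $b$. Let $O$ and $F$ be its
ancilla registers in $\ket0$ and $\ket{\hat0}$, with $k$ bits in total. Make both
registers inputs, and add two $n$-bit registers $Q,Q'$ that are both input and
output. Define $\Lambda$ as follows.
\begin{enumerate}
\item Dephase $O$ and $Q$. For each bit of $O$ and each bit of $Q$, apply a
controlled NOT from the former to the latter with probability $1/2$.
\item Flip each bit of $F$ and of $Q'$ with probability $1/2$. For each bit of $Q'$
and each bit of $F$, apply a controlled NOT from the former to the latter with
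probability $1/2$.
\item Run the gates of the original circuit, and discard the qubits it discards.
\end{enumerate}
The channel $\Lambda$ has $2^k$ sectors, indexed by the value $o$ of $O$ and the
Fourier label $w$ of $F$. The first two steps preserve these labels.

If $o=0$, then $Q$ is a noiseless classical channel in the standard basis. If
$o\ne0$, it is also translated uniformly, so its output is maximally mixed.

The second step adds $Mq'$ to $F$, where $q'$ is the value of $Q'$ and $M$ is a
uniform binary matrix. In the sector $w$ this shifts the Fourier label of $Q'$ by
$M^{\mathsf T}w$. Thus $Q'$ is a noiseless classical channel in the Fourier basis
if $w=0$, and its output is maximally mixed if $w\ne0$.

The sector $(0,0)$ is therefore $\Phi$ together with $2n$ noiseless bits. Every
other sector is a channel with output dimension $b$ together with at most $n$
noiseless bits. Lemma~\ref{lem:sectors} and \eqref{eq:crude} give
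\[
 2n\le\chi(\Lambda\otimes\Psi)-\chi(\Phi\otimes\Psi)\le2n+\log(1+2^kb^22^{-n}).
\]
Take $n=k+2\log b+\lceil\log(2/\varepsilon)\rceil$.
\end{proof}

\begin{proposition}\label{prop:dephasing}
Every dephasing circuit is represented for $\chi$ within $\varepsilon$ by a faulty
reversible circuit.
\end{proposition}

\begin{proof}
Instead of discarding a qubit, dephase it and flip it with probability $1/2$. This
leaves it maximally mixed and independent of everything else, so it does not affect
$\chi(\,\cdot\otimes\Psi)$. We may thus assume that the given channel $\Lambda$
acts on $N$ qubits and discards none.

Add an $n$-bit register $R$, and begin by flipping each of its bits with
probability $1/2$. Replace each dephasing of a qubit by $n$ controlled NOTs from
that qubit to the bits of $R$, each applied with probability $1/2$. The result is a
faulty reversible circuit $\cS$.

Its sectors are the Fourier labels $z$ of $R$. The label is preserved and output,
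so distinct sectors have orthogonal outputs. In the sector $z$, each replacement
applies the phase flip $\operatorname{diag}(1,-1)^{z\cdot t}$ with a fresh uniform
$t\in\F_2^n$. For $z\ne0$ this is exactly a complete dephasing. So all nonzero
sectors equal $\Lambda$, and the zero sector is some channel $\Lambda_0$ on $N$
qubits. By Lemma~\ref{lem:sectors},
\[
 2^{\chi(\cS\otimes\Psi)}
 =(2^n-1)2^{\chi(\Lambda\otimes\Psi)}+2^{\chi(\Lambda_0\otimes\Psi)} .
\]
By \eqref{eq:crude}, $\cS$ represents $\Lambda$ with offset $\log(2^n-1)$ and error
at most $\log(1+4^N/(2^n-1))$. Take $n=2N+\lceil\log(4/\varepsilon)\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the parent Hamiltonian $1-VV^*$, or use Lemma~\ref{lem:history} if $\Phi$ is
given by a circuit. Apply Propositions~\ref{prop:test}, \ref{prop:signs},
\ref{prop:ancillas} and \ref{prop:dephasing} in this order. With parameter
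$\varepsilon/7$ in each step, the total error is at most $\varepsilon$. In the
circuit case every step increases the size polynomially. This proves
\eqref{eq:main} for $r=1$, and hence for all $r$. For the capacity statement, take
$\Psi$ trivial, divide by $r$, and let $r\to\infty$.
\end{proof}

\subsection{The marked cycle}

For $\ell\ge3$ define the unit vectors
\begin{equation}\label{eq:ring}
 \ket{R_\pm}=\frac1{\sqrt{2\ell}}\sum_{i\in\mathbb Z_\ell}\sum_{t\in\{0,1\}}
 (\pm1)^{\mathbf 1\{i=0,\,t=1\}}\ket i\ket{i+t},
\end{equation}
and let $\sigma_\pm$ be their first marginals.

\begin{lemma}\label{lem:ring}
Let $p\in(0,\infty)\setminus\{2,3,\dots\}$. Put $\ell=3$ if $p\le1$, and
$\ell=\lceil p\rceil+1$ if $p>1$. Then $H_p(\sigma_-)<H_p(\sigma_+)$.
\end{lemma}

\begin{proof}
The coefficient matrix of $\ket{R_\pm}$ is $(1+C_\pm)/\sqrt{2\ell}$, where $C_\pm$
is a signed cyclic shift with $C_\pm^\ell=\pm1$. So $\sigma_\pm$ has eigenvalues
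$|1+e^{\mathrm i\vartheta}|^2/2\ell$, where $e^{\mathrm i\vartheta}$ runs over the
$\ell$-th roots of $\pm1$. For $p=1$ this gives
$H(\sigma_-)=1<\log3-\frac13=H(\sigma_+)$.

Now let $p$ be a noninteger. By Cauchy's beta integral, the Fourier coefficients of
$|1+e^{\mathrm i\vartheta}|^{2p}$ are
\[
 a_j=\frac{\Gamma(2p+1)}{\Gamma(p+1+j)\,\Gamma(p+1-j)},\qquad j\in\mathbb Z .
\]
They are $O(|j|^{-2p-1})$ and so are absolutely summable. Summing the Fourier
series over the two sets of roots gives
\[
 (2\ell)^p\bigl(\Tr\sigma_+^p-\Tr\sigma_-^p\bigr)
 =4\ell\sum_{m>0\text{ odd}}a_{m\ell}.
\]
The Gamma function has sign $(-1)^k$ on $(-k,-k+1)$. Hence $a_j$ has sign
$(-1)^{j-\lceil p\rceil}$ for $j>\lceil p\rceil$, and every term of the sum has
sign $(-1)^{\ell-\lceil p\rceil}$. This sign is negative for $p>1$ and positive for
$p<1$. In both cases $H_p(\sigma_-)<H_p(\sigma_+)$.
\end{proof}

\begin{proposition}\label{prop:ring}
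Let $p\in(0,\infty)\setminus\{2,3,\dots\}$. Every signed permutation channel is
represented for $\Hm p$, with error zero, by a permutation channel.
\end{proposition}

\begin{proof}
Let $\Phi_-$ be given by \eqref{eq:perm}, and let $\Phi_+$ be the same channel with
$s$ replaced by $0$. Take $\ell$ from Lemma~\ref{lem:ring}. For
$\mathbf i\in\mathbb Z_\ell^n$ and $\mathbf t\in\{0,1\}^n$, let
$g(\mathbf i,\mathbf t)$ be the number of positions $k$ with $i_k=0$ and $t_k=1$.
With an additional input bit $y$, define
\[
 \ket{x,y}\longmapsto\frac1{\sqrt{L(2\ell)^n}}\sum_{u,\mathbf i,\mathbf t}
 \ket{\beta(x,u),\mathbf i}\otimes
 \ket{\gamma(x,u),\ \mathbf i+\mathbf t,\ y+s(x,u)+g(\mathbf i,\mathbf t)} ,
\]
where the last sum in the ket is taken modulo two and the second factor is the
environment. The labels on the right determine $x,y,u,\mathbf i,\mathbf t$. So this
defines a permutation channel $\cP$.

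Its two sectors correspond to the states $\ket\pm$ of the additional bit. They are
$\rho\mapsto\Phi_\pm(\rho)\otimes\sigma_\pm^{\otimes n}$. By
Lemma~\ref{lem:sectors},
\[
 \Hm p(\cP\otimes\Psi)
 =\min_\pm\bigl\{\Hm p(\Phi_\pm\otimes\Psi)+nH_p(\sigma_\pm)\bigr\}.
\]
By Lemma~\ref{lem:compare}, the two terms $\Hm p(\Phi_\pm\otimes\Psi)$ differ by an
amount bounded independently of $\Psi$. By Lemma~\ref{lem:ring}, for $n$ large the
minus sign attains the minimum for every $\Psi$.
\end{proof}

\subsection{The R\'enyi dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
We first record that for every $p>0$ some pair of real channels violates additivity
of $\Hm p$. Indeed, take a violating pair $\Phi_1,\Phi_2$ from
\cite{HW,Hastings,LLNW}, and replace $\Phi_i$ by $\Phi_i\oplus\overline{\Phi_i}$.
The one-copy minima are unchanged, and the joint minimum does not increase.

For the first part, apply Proposition~\ref{prop:test} if $p=1$ and
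Proposition~\ref{prop:post} otherwise. Then apply Proposition~\ref{prop:ring}. If
two real channels have additivity gap $g>0$, representing each within
$\varepsilon<g/4$ gives permutation channels with gap at least $g-4\varepsilon$.

For the second part we recall a short proof of the theorem of \cite{KNR} in the case
we need. Let $p\ge2$ be an integer, and let $V$ be the nonnegative isometry of
$\cP$. Put $\nu=\max_\rho\|\Psi(\rho)\|_p$. Write a unit input vector as
$\sum_x\ket x\otimes\psi_x$. Let $M_x$ be the image of $\psi_x$ under a Stinespring
isometry of $\Psi$, viewed as a matrix from environment to output. Then
$\|M_x\|_{2p}\le\sqrt\nu\,\|\psi_x\|$.

The joint output is $NN^*$, where $N$ has blocks
$N_{\beta\gamma}=\sum_xV_{\beta\gamma,x}M_x$. Since $V$ is nonnegative,
\[
 \|N_{\beta\gamma}\|_{2p}\le\sqrt\nu\,Y_{\beta\gamma},\qquad
 Y_{\beta\gamma}:=\sum_xV_{\beta\gamma,x}\|\psi_x\| .
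\]
Expand $\Tr(NN^*)^p$ into traces of products of $2p$ blocks. H\"older's inequality
gives $\Tr(NN^*)^p\le\nu^p\Tr(YY^*)^p$. The matrix $YY^*$ is the output of $\cP$ on
the unit vector $\sum_x\|\psi_x\|\ket x$. Thus
$\Hm p(\cP\otimes\Psi)\ge\Hm p(\cP)+\Hm p(\Psi)$, and product inputs give the
reverse inequality. Letting $p\to\infty$ covers $p=\infty$.

If a channel $\Phi$ were represented by permutation channels within every
$\varepsilon>0$, it would therefore be additive with every partner. The real
violating pairs above show that this fails for some real $\Phi$.
\end{proof}

\subsection{Consequences and the role of reality}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
By Wang's theorem \cite{Wang}, there are channels $\Lambda$ for which
$g=\chi(\Lambda\otimes\Lambda)-2\chi(\Lambda)$ is arbitrarily large. The real
channel $\Phi=\Lambda\oplus\overline\Lambda$ satisfies
\[
 \chi(\Phi)=\chi(\Lambda)+1,\qquad
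 \chi(\Phi\otimes\Phi)\ge\chi(\Lambda\otimes\Lambda)+1,
\]
by Lemma~\ref{lem:sectors}. Theorem~\ref{thm:main} with $\varepsilon=1/4$ gives a
shuffle whose gap is at least $g-2$.

For the second statement, represent each of two real channels within $\varepsilon$.
The offsets cancel in the capacity gap, which changes by at most $4\varepsilon$.
Conversely, every shuffle is real.
\end{proof}

\begin{proposition}\label{prop:complex}
A channel $\Phi$, not necessarily real, is represented for $\chi$ by shuffles
within every $\varepsilon>0$ if and only if
\[
 \chi(\Phi\otimes\Psi)=\chi(\overline\Phi\otimes\Psi)
 \qquad\text{for every channel }\Psi .
\]
For $p\in(0,\infty)\setminus\{2,3,\dots\}$, the same statement holds for $\Hm p$
and permutation channels.
\end{proposition}

\begin{proof}
Let $f$ be the quantity in question. It is unchanged when a channel is conjugated.
So $f(\overline\Phi\otimes\Psi)=f(\Phi\otimes\overline\Psi)$, and every real channel
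$\Lambda$ satisfies $f(\Lambda\otimes\Psi)=f(\Lambda\otimes\overline\Psi)$. If such
a $\Lambda$ represents $\Phi$ within $\varepsilon$, then
$|f(\Phi\otimes\Psi)-f(\overline\Phi\otimes\Psi)|\le2\varepsilon$. This proves
necessity.

If the condition holds, Lemma~\ref{lem:sectors} shows that the real channel
$\Phi\oplus\overline\Phi$ represents $\Phi$ with error zero. Apply
Theorem~\ref{thm:main} or Theorem~\ref{thm:renyi} to it.
\end{proof}

\begin{remark}[Finitely many uses]
Put $g_r(\Phi)=\chi(\Phi^{\otimes r})/r-\chi(\Phi)$, the gain per use from
entangling $r$ inputs. By \eqref{eq:main}, a single shuffle satisfies
$|g_r(\cS)-g_r(\Phi)|\le2\varepsilon$ for all $r$ simultaneously. So the sequences
$(g_r)_{r\ge1}$ of shuffles are uniformly dense among those of real channels.
\end{remark}

\end{document}
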